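\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newcommand{\mc}{\mathcal}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\e}{\epsilon}
\newcommand{\Fb}{F_{\rm best}}
\newcommand{\Fw}{F_{\rm worst}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}

\title{Berger--Yeung Coding with Correlated Messages:\\ Exact Correct-Decoding Exponents for the Best, the Worst and the Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two encoders observe the components of a finite memoryless source. Their messages must form an edge of a nearly semi-regular bipartite graph, and a decoder must recover the first component exactly and the second within a distortion level. Choi found the rates, i.e., the growth exponents of the vertex sets and degrees, at which \emph{some} graph permits this. We show that the correct-decoding exponents of the graphs with given rates fill an interval, and we give single-letter formulas for both ends. The lower end vanishes exactly on Choi's region. It strengthens that theorem to an exact strong converse exponent, with common parts allowed. For complete graphs it is the exponent of the classical Berger--Yeung problem, which includes the Slepian--Wolf, Wyner--Ahlswede--K\"orner and Wyner--Ziv problems. The upper end is almost surely the exponent of a binomial random graph, even if the code is designed for the realized graph. We also find the rates at which \emph{every} graph permits reliable coding. If the sources have no common part and the first is not constant, these are only the rates at which the second encoder is not needed.
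\end{abstract}

\section{Introduction}

Suppose that two separated terminals must convey correlated sources to one receiver, and that source coding and channel coding are to be designed as separate modules. The usual interface between the modules is a pair of independent messages. Pradhan, Choi and Ramchandran \cite{pcr} proposed to use an edge of a bipartite graph instead, so that some of the correlation survives for the channel code to exploit.

Choi \cite{choi} studied the source coding module when one source is reproduced losslessly and the other within a distortion level. With independent messages this is the problem of Berger and Yeung \cite{by}. For sources without a common part, \cite[Theorem 1]{choi} gives the rates at which there exists a nearly semi-regular graph that represents the sources.

That theorem leaves two questions. The first is how coding fails outside the region, since the converse in \cite{choi} is a weak one. For independent messages, the exact exponent of the probability of correct decoding is known in three special cases:
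\begin{itemize}
\item both sources are lossless (the Slepian--Wolf problem), by Oohama and Han \cite{oh};
\item the second source is only a helper (the Wyner--Ahlswede--K\"orner problem), by Takeuchi and Watanabe \cite{tw};
\item the first source is given to the decoder (the Wyner--Ziv problem), by Watanabe \cite{wat}.
\end{itemize}
We know of no such result for the Berger--Yeung problem, or for correlated messages.

The second question is what happens when the graph is prescribed, for example by the channel code. Graphs with equal rates can have very different structures. Choi and Pradhan \cite[Section 1]{cp} identify this as a limitation of the framework, and \cite[Remark 3]{choi} notes that the theorem describes the usable graphs only in part.

In this paper we determine exactly what the rates of a graph imply about its correct-decoding exponent, for every finite memoryless source. The possible exponents form an interval $[\Fb,\Fw]$ with single-letter ends, and a binomial random graph almost surely has exponent $\Fw$. The region of \cite{choi} is the set where $\Fb=0$. We also determine the region in which every graph works. We do not give a test that decides whether an individual graph works.

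The formula for $\Fb$ builds on \cite{tw,wat}. Its converse uses the change of measure of \cite{ge,tyw}, the soft Markov constraints of Oohama \cite{ooh}, and the auxiliary variable of \cite{wat}. The main new step is the converse for random graphs. The usual way to bound the overlap of a graph with a random graph is a union bound over vertex labellings, as in problems on common subgraphs \cite{lls}. Here there are too many encoders for that. We show that the second encoder can be replaced by a small sample of its values, unless the code has one of two degenerate forms. Counting small ``fingerprints'' in place of large objects is an idea from the container method \cite{kw,bms,st}.

Section II defines the graphs, and Section III states the problem and the results. Sections IV and V contain the proofs. Section VI works out special cases, and Section VII concludes.

\section{Preliminaries}

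Logarithms are to base 2, and bold lower-case letters are sequences of length $n$. We write $T_Q$, $T_{V|Y}(\by)$, etc., for type classes and conditional type classes, and we use the standard estimates of their sizes \cite[Chapter 2]{ck}. A binomial variable $N$ with mean $\nu$ satisfies \cite[Chapter 4]{mu}
\begin{equation}\label{eq:ch}
\Pr\{N\ge u\}\le 2^{-u}\ \ (u\ge 6\nu),\qquad
\Pr\{N\le \nu/2\}\le e^{-\nu/8},\qquad
\Pr\{N\ge 2\nu\}\le e^{-\nu/3}.
\end{equation}

\begin{dfn}[\cite{pcr,choi}]
Let $G$ be a bipartite graph with vertex sets $V_1(G),V_2(G)$ and edge set $E(G)$. Let $\Delta_1',\Delta_2'>0$ and $\mu\ge1$. The graph is \emph{nearly semi-regular} with parameters $(\Delta_1,\Delta_2,\Delta_1',\Delta_2',\mu)$ if
\begin{itemize}
\item $|V_1(G)|=\Delta_1$ and $|V_2(G)|=\Delta_2$,
\item all degrees in $V_1(G)$ lie in $[\Delta_2'/\mu,\ \mu\Delta_2']$,
\item all degrees in $V_2(G)$ lie in $[\Delta_1'/\mu,\ \mu\Delta_1']$.
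\end{itemize}
\end{dfn}

\begin{dfn}
A sequence $(G_n)$ has \emph{rates} $\bR=(R_1,R_2,R_1',R_2')$ if, for large $n$, $G_n$ is nearly semi-regular with $\Delta_i=2^{nR_i+o(n)}$, $\Delta_i'=2^{nR_i'+o(n)}$ and $\mu=2^{o(n)}$.
\end{dfn}

Such rates satisfy $R_i\ge R_i'\ge0$, and counting edges gives $R_1+R_2'=R_1'+R_2$. We call a tuple with these properties \emph{consistent}, and we put
\[
S=R_1+R_2'=R_1'+R_2,\qquad \alpha=R_1-R_1'=R_2-R_2'.
\]
Thus $G_n$ has $2^{nS+o(n)}$ edges and edge density $2^{-n\alpha+o(n)}$.

Every consistent tuple occurs. Take
\begin{equation}\label{eq:std}
\Delta_i=n^2\,2^{\lceil nR_i\rceil},\qquad \rho=2^{-\lfloor n\alpha\rfloor},\qquad \Delta_i'=\rho\Delta_i\ \ge n^2,
\end{equation}
and let $G_n^0$ be the disjoint union of $1/\rho$ complete bipartite graphs with sides $\Delta_1'$ and $\Delta_2'$.

\begin{dfn}
A \emph{binomial random graph} $\mathbb G_n$ with rates $\bR$ has vertex sets of sizes $\Delta_i=2^{nR_i+o(n)}$ and contains each possible edge independently with probability $\rho=2^{-n\alpha+o(n)}$. We require $\Delta_i':=\rho\Delta_i\ge n^2$ for $i=1,2$ and large $n$.
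\end{dfn}

By (\ref{eq:ch}) and the Borel--Cantelli lemma, almost surely $\mathbb G_n$ is nearly semi-regular with $\mu=2$ for all large $n$.

\section{Problem Formulation and Summary of Results}

The source $(X^n,Y^n)$ is i.i.d.\ with an arbitrary distribution $P$ on a finite set $\mc X\times\mc Y$. The reproduction alphabet $\mc Z$ is finite, and $d:\mc X\times\mc Y\times\mc Z\to[0,\infty)$ is a distortion measure. For sequences, $d(\bx,\by,\bz)$ is the average over the $n$ letters. Our $X,Y,Z$ are the $X_1,X_2,\hat X_2$ of \cite{choi}. We assume throughout that
\[
D\ge \min\{d(x,y,z):P(x,y)>0\},
\]
since otherwise no code ever meets the level $D$.

\begin{dfn}
A \emph{code on} $G$ consists of maps $f_1:\mc X^n\to V_1(G)$, $f_2:\mc Y^n\to V_2(G)$ and $g:E(G)\to\mc X^n\times\mc Z^n$. It \emph{succeeds} on $(\bx,\by)$ if
\begin{itemize}
\item $(f_1(\bx),f_2(\by))$ is an edge of $G$, and
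\item $g$ maps this edge to $(\bx,\bz)$ for some $\bz$ with $d(\bx,\by,\bz)\le D$.
\end{itemize}
The largest success probability of a code on $G$ is denoted by $P_c(G,D)$, or by $P_c(G)$.
\end{dfn}

Let $\mc Q(D)$ be the set of distributions $Q$ of $(X,Y,V,Z)$ with $Q_{XY}\ll P$, $\mathbb E_Q\,d(X,Y,Z)\le D$ and $|\mc V|\le|\mc X||\mc Y||\mc Z|+2$. No Markov condition is imposed. With all quantities evaluated under $Q$, define
\begin{gather*}
\kappa=\KL(Q_{XY}\|P)+I(V;X|Y)+I(Z;Y|X,V),\\
a=H(X|V),\qquad b=I(V;Y)-I(V;X),\qquad c=H(X|V)+I(V;Y),
\end{gather*}
and
\begin{align}
\Fb&=\min_{Q\in\mc Q(D)}\Big[\kappa+\max\{0,\ a-R_1',\ b-R_2',\ c-S\}\Big],\label{eq:Fb}\\
\Fw&=\min_{Q\in\mc Q(D)}\Big[\kappa+\max\{0,\ a-R_1',\ b-R_2',\ c-S,\ \min(\alpha,a,b)\}\Big].\label{eq:Fw}
\end{align}

\begin{thm}\label{thm:exp}
Let $\bR$ be consistent.
\begin{itemize}
\item[(i)] Every sequence $(G_n)$ with rates $\bR$ satisfies
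\[
\Fb\le\liminf_{n\to\infty}-\tfrac1n\log P_c(G_n)\le\limsup_{n\to\infty}-\tfrac1n\log P_c(G_n)\le\Fw .
\]
\item[(ii)] For every $F\in[\Fb,\Fw]$, some sequence with rates $\bR$ and $\mu\le4$ has $-\frac1n\log P_c(G_n)\to F$.
\item[(iii)] A binomial random graph with rates $\bR$ has $-\frac1n\log P_c(\mathbb G_n)\to\Fw$ almost surely.
\end{itemize}
\end{thm}

The second theorem concerns success probability tending to one. Write $\bR+\e$ for the tuple obtained by adding $\e$ to all four rates.

\begin{dfn}
The pair $(\bR,D)$ is \emph{achievable on some graph} (respectively, \emph{on every graph}) if, for each $\e>0$, we have $P_c(G_n,D+\e)\to1$ for some (respectively, every) sequence with rates $\bR+\e$.
\end{dfn}

Let $K$ be the G\'acs--K\"orner common part \cite{gk}: the connected component containing $(X,Y)$ when the support of $P$ is viewed as a bipartite graph. For $(X,Y)\sim P$, put
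\[
D_0=\min_{z(\cdot)}\mathbb E\,d(X,Y,z(X)),\qquad
R_{Y|X}(D)=\min\{I(Y;Z|X):\mathbb E\,d(X,Y,Z)\le D\},
\]
where an empty minimum is $+\infty$.

\begin{thm}\label{thm:reg}
Let $\bR$ be consistent and $(X,Y)\sim P$.
\begin{itemize}
\item[(i)] $(\bR,D)$ is achievable on some graph if and only if $\Fb=0$. This holds if and only if there are a finite-valued $V$ with $X\to Y\to V$ and a function $z(x,v)$ such that $\mathbb E\,d(X,Y,z(X,V))\le D$ and
\begin{equation}\label{eq:choi}
R_1'\ge H(X|V),\qquad R_2'\ge I(V;Y|X),\qquad S\ge H(X)+I(V;Y|X).
\end{equation}
\item[(ii)] $(\bR,D)$ is achievable on every graph if and only if at least one of the following two lines holds:
\begin{gather}
R_1'\ge H(X|K),\qquad S\ge H(X),\qquad D\ge D_0;\label{eq:U1}\\
H(X|Y)=0,\qquad R_2'\ge R_{Y|X}(D),\qquad S\ge H(X)+R_{Y|X}(D).\label{eq:U2}
\end{gather}
If $\alpha>0$, this is also equivalent to $\Fw=0$.
\end{itemize}
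\end{thm}

\begin{rem}
The region (\ref{eq:choi}) is that of \cite[Theorem 1]{choi}. Appendix A shows that our results imply that theorem, for consistent tuples, under its own average-distortion criteria. The sum-rate step of the converse in \cite{choi} applies Fano's inequality to $H(X^n|f_1(X^n))$, although the decoder also uses the second message. Our proof does not use that step.
\end{rem}

\begin{rem}
If $\alpha=0$, then $\Fb=\Fw$. So (\ref{eq:Fb}) is the exponent for complete graphs, i.e., for the problem of \cite{by}. If also $R_1\ge\log|\mc X|$, then $a\le R_1'$ and $c-S\le b-R_2'$, because $c-b=H(X)$. The formula becomes $\min[\kappa+\max\{0,b-R_2\}]$, which is \cite[Theorem 1]{wat}. The case $\alpha=0$, $d\equiv0$ is the problem solved in \cite{tw}, where the exponent is written in another form.
\end{rem}

\begin{rem}
For fixed alphabets and rates, one sequence of graphs attains $\Fb$ for all $(P,d,D)$ at once; see Appendix B. The null set in Theorem \ref{thm:exp}(iii) can also be chosen independently of $(P,d,D)$.
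\end{rem}

\section{Proof of Theorem \ref{thm:exp}}

For $r_1,r_2,r_3\ge0$, let
\[
\Phi(r_1,r_2,r_3)=\Phi(r_1,r_2,r_3;D)=\min_{Q\in\mc Q(D)}\big[\kappa+\max\{0,a-r_1,b-r_2,c-r_3\}\big].
\]
This function is nonincreasing in each argument and continuous in $(r_1,r_2,r_3)$. By compactness, it is lower semicontinuous in all four arguments jointly. Since $\max$ distributes over $\min$ and $R_1+R_2-\alpha=S$,
\begin{align}
\Fb&=\Phi(R_1',R_2',S),\notag\\
\Fw&=\min\big\{\alpha+\Phi(R_1,R_2,R_1+R_2),\ \Phi(R_1',0,S),\ \Phi(0,R_2',S)\big\}.\label{eq:three}
\end{align}

The following notion separates quantization from the choice of graph.

\begin{dfn}
An \emph{unbinned code} consists of a map $\phi$ from $\mc Y^n$ to a finite set $\mc M$, a set $\Lambda\subseteq\mc X^n\times\mc M$, and a map $\psi:\Lambda\to\mc Z^n$. Its success probability is the total weight of $\Lambda$, where the weight of a pair $(\bx,m)$ is
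\[
\Pr\{X^n=\bx,\ \phi(Y^n)=m,\ d(\bx,Y^n,\psi(\bx,m))\le D\}.
\]
For real $A,B,C\ge1$, the code has \emph{bounds} $(A,B,C)$ if each $m$ lies in at most $A$ pairs of $\Lambda$, each $\bx$ lies in at most $B$ pairs, and $|\Lambda|\le C$. The largest success probability under these bounds is $\pi_n(A,B,C)$.
\end{dfn}

\subsection{Achievability}

\begin{lem}\label{lem:ach}
If $A_n,B_n,C_n\ge1$ and $\frac1n(\log A_n,\log B_n,\log C_n)\to(r_1,r_2,r_3)$, then
\[
\pi_n(A_n,B_n,C_n)\ge2^{-n\Phi(r_1,r_2,r_3)-o(n)}.
\]
\end{lem}

\emph{Proof:} Take a minimizer in the definition of $\Phi$. Round its masses down to multiples of $1/n$, and put the remaining mass on a point of its support where $d$ is smallest. The resulting types lie in $\mc Q(D)$ and converge to the minimizer. By continuity we may work with such a type $Q$.

\noindent\textbf{Codebook Generation:} Draw $\lceil2^{nI(V;Y)}\rceil$ codewords $\bv(m)$ independently and uniformly from $T_V$. Let $\Lambda$ consist of the pairs $(\bx,m)$ with $(\bx,\bv(m))\in T_{XV}$. For each such pair, independently draw $\psi(\bx,m)$ uniformly from $T_{Z|XV}(\bx,\bv(m))$.

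\noindent\textbf{Encoding:} Let $\phi(\by)$ be the first $m$ with $(\by,\bv(m))\in T_{YV}$, or $1$ if there is none.

\noindent\textbf{Probability of Success:} Fix $(\bx,\by)\in T_{XY}$. The encoder finds a codeword with probability at least $n^{-O(1)}$. Given that it does, the codeword $\bv$ is uniform on $T_{V|Y}(\by)$. So it lies in $T_{V|XY}(\bx,\by)$ with probability at least $n^{-O(1)}2^{-nI(V;X|Y)}$. Given this too, the reproduction lies in $T_{Z|XYV}(\bx,\by,\bv)$ with probability at least $n^{-O(1)}2^{-nI(Z;Y|X,V)}$, and then the distortion is at most $D$. Summing over $T_{XY}$ shows that the expected success probability is at least $n^{-O(1)}2^{-n\kappa}$.

\noindent\textbf{Degree Conditions:} Each $m$ lies in at most $A=2^{na}$ pairs, so $|\Lambda|\le C=2^{nc+1}$. The number of pairs containing a given $\bx$ is binomial with mean at most $n^{O(1)}2^{nb}$. By (\ref{eq:ch}), it is at most $B=n^{O(1)}2^{nb}+n^2$ for all $\bx$, except with probability $|\mc X|^n2^{-n^2}$. This probability is negligible compared with $2^{-n\kappa}$. Hence some realization has bounds $(A,B,C)$ and success probability at least $2^{-n\kappa-o(n)}$.

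\noindent\textbf{Thinning:} Keep each pair of $\Lambda$ independently with probability
\[
\theta=\tfrac1{12}\min\{1,\ A_n/A,\ B_n/B,\ C_n/C\}.
\]
Then delete a kept pair $(\bx,m)$ if $m$ lies in more than $A_n$ kept pairs, if $\bx$ lies in more than $B_n$ kept pairs, or if more than $C_n$ pairs were kept in all. Given that $(\bx,m)$ is kept, Markov's inequality bounds the probability of the first event by $\theta A/\lfloor A_n\rfloor\le1/6$. The other two are bounded in the same way.

So some outcome has bounds $(A_n,B_n,C_n)$ and retains at least a fraction $\theta/2$ of the weight. Since $r_2\ge0$, we have $-\frac1n\log\theta=\max\{0,a-r_1,b-r_2,c-r_3\}+o(1)$. \done

We next place an unbinned code on a graph. Part (a) below generates the graph from bin indices, as in \cite{pcr,choi}. In parts (b) and (c) the graph is given.

\begin{lem}\label{lem:bin}
Suppose an unbinned code has bounds $(A,B,C)$ and success probability $p$.
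\begin{itemize}
\item[(a)] Some graph $G$ with the sizes (\ref{eq:std}) and $\mu=2$ satisfies
\[
P_c(G)\ge p\Big[1-3\Big(\frac A{\Delta_1'}+\frac B{\Delta_2'}+\frac C{\Delta_1\Delta_2'}\Big)\Big].
\]
\item[(b)] Every nearly semi-regular $G$ satisfies
\[
P_c(G)\ge p\,\frac{|E(G)|}{\Delta_1\Delta_2}\Big[1-\frac{A-1}{\Delta_1}-\frac{B-1}{\Delta_2}-\frac{C-1}{\Delta_1\Delta_2}\Big].
\]
\item[(c)] If $B=1$, every nearly semi-regular $G$ satisfies
\[
P_c(G)\ge p\Big[1-\frac{\mu(A-1)}{\Delta_1'}-\frac{C-1}{|E(G)|}\Big].
\]
If $A=1$, the same holds with $(B,\Delta_2')$ in place of $(A,\Delta_1')$.
\end{itemize}
\end{lem}

\emph{Proof:} We shall choose maps $h_1:\mc X^n\to V_1(G)$ and $h_2:\mc M\to V_2(G)$, and use $f_1=h_1$ and $f_2=h_2\circ\phi$. A pair $(\bx,m)\in\Lambda$ \emph{collides} if another pair of $\Lambda$ has the same image $(h_1(\bx),h_2(m))$. If the pair does not collide and its image is an edge, the decoder outputs $(\bx,\psi(\bx,m))$ on that edge. Thus $P_c(G)$ is at least the weight of such pairs. It suffices to bound this weight in expectation over random $h_1,h_2$.

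(b) Choose all values of $h_1$ and $h_2$ independently and uniformly. The image of a pair is an edge with probability $|E(G)|/(\Delta_1\Delta_2)$. Given its image, the pair collides with probability at most
\[
\frac{A-1}{\Delta_1}+\frac{B-1}{\Delta_2}+\frac{C-1}{\Delta_1\Delta_2}.
\]
The three terms account for the other pairs that share its $m$, its $\bx$, or neither.

(a) Use the same random maps. Discard $(\bx,m)$ if it collides, if more than $\Delta_2'$ pairs of $\Lambda$ have first image $h_1(\bx)$, or if more than $\Delta_1'$ pairs have second image $h_2(m)$. These two counts have means at most $B+C/\Delta_1$ and $A+C/\Delta_2$. Since $\Delta_1\Delta_2'=\Delta_1'\Delta_2$, each of the three events has probability at most $A/\Delta_1'+B/\Delta_2'+C/(\Delta_1\Delta_2')$. Let $G$ be $G_n^0$ together with the images of the remaining pairs. No degree of $G_n^0$ is more than doubled, so $\mu=2$.

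(c) Let $B=1$. Choose the values $h_2(m)$ independently, with probabilities proportional to the degrees in $G$. Each $\bx$ lies in at most one pair $(\bx,m)$. Choose $h_1(\bx)$ uniformly among the neighbours of $h_2(m)$, independently for different $\bx$. The image of every pair is then uniform on $E(G)$. Two pairs with the same $m$ have equal images with probability at most $\mu/\Delta_1'$. Two pairs with different $m$ have independent images, which are equal with probability $1/|E(G)|$. The case $A=1$ is symmetric. \done

\noindent\textbf{The Best Graph:} Apply Lemmas \ref{lem:ach} and \ref{lem:bin}(a) with $(A,B,C)=\frac1{18}(\Delta_1',\Delta_2',\Delta_1\Delta_2')$. We obtain graphs $G_n^*$ with the sizes (\ref{eq:std}) and $\mu=2$ such that
\begin{equation}\label{eq:best}
P_c(G_n^*)\ge2^{-n\Fb-o(n)}.
\end{equation}

\noindent\textbf{An Arbitrary Graph:} Let $(G_n)$ have rates $\bR$. Apply Lemma \ref{lem:bin}(b) and the two cases of Lemma \ref{lem:bin}(c), respectively, with the bounds
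\[
\Big(1+\frac{\Delta_1}6,\,1+\frac{\Delta_2}6,\,1+\frac{\Delta_1\Delta_2}6\Big),\quad
\Big(1+\frac{\Delta_1'}{4\mu},\,1,\,1+\frac{|E(G_n)|}4\Big),\quad
\Big(1,\,1+\frac{\Delta_2'}{4\mu},\,1+\frac{|E(G_n)|}4\Big).
\]
Each square bracket in Lemma \ref{lem:bin} equals $1/2$. Lemma \ref{lem:ach} now gives the three exponents in (\ref{eq:three}), so $P_c(G_n)\ge2^{-n\Fw-o(n)}$. This is the last inequality of Theorem \ref{thm:exp}(i).

\subsection{The Converse for Arbitrary Graphs}

A code on $G$ defines an unbinned code with the same success probability. Take $\phi=f_2$, and let $\Lambda$ consist of the pairs $(\bx,j)$ such that $(f_1(\bx),j)$ is an edge on which the first output of $g$ is $\bx$. Let $\psi$ be the second output. The map $(\bx,j)\mapsto(f_1(\bx),j)$ is injective on $\Lambda$, so
\begin{equation}\label{eq:red}
P_c(G)\le\pi_n(\mu\Delta_1',\,\mu\Delta_2',\,|E(G)|).
\end{equation}
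The first inequality of Theorem \ref{thm:exp}(i) therefore follows from the next lemma.

\begin{lem}\label{lem:conv}
For all $n$ and all $r_1,r_2,r_3\ge0$, $\ \pi_n(2^{nr_1},2^{nr_2},2^{nr_3})\le2^{-n\Phi(r_1,r_2,r_3)}$.
\end{lem}

\emph{Proof:} Take an unbinned code with these bounds and success probability $p>0$. In this proof, $(X^n,Y^n)$ has the law $P^n$ conditioned on success. Put $M=\phi(Y^n)$ and $Z^n=\psi(X^n,M)$. Since $(X^n,M)\in\Lambda$,
\begin{equation}\label{eq:ent}
H(X^n|M)\le nr_1,\qquad H(M|X^n)\le nr_2,\qquad H(X^n,M)\le nr_3.
\end{equation}
Let $U_k=(M,Y^{k-1},X_{k+1}^n)$, and let $J$ be independent and uniform on $\{1,\dots,n\}$. Let $Q$ be the law of
\[
(X,Y,V,Z)=(X_J,Y_J,(U_J,J),Z_J).
\]
Then $Q_{XY}\ll P$ and $\mathbb E_Q\,d\le D$.

Write $\ell=\mathbb E_Q[-\log P(X,Y)]=\KL(Q_{XY}\|P)+H(X,Y)$. For any $Q$, the chain rule gives
\begin{equation}\label{eq:id}
\kappa+c=\ell-H(X,Y|V)+H(X|V)+I(Z;Y|X,V)=\ell-H(Y|X,V,Z).
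\end{equation}
Hence
\begin{align}
-\log p&\overset{(a)}{=}n\ell-H(X^n,Y^n)\notag\\
&=n\ell-H(X^n,M)-\sum_{k=1}^nH(Y_k|X^n,M,Y^{k-1})\notag\\
&\overset{(b)}{\ge}n\ell-H(X^n,M)-nH(Y|X,V,Z)\notag\\
&=n(\kappa+c)-H(X^n,M).\label{eq:main}
\end{align}
Here (a) holds because $-\log p$ is the divergence of the conditioned law from $P^n$. Step (b) holds because $(X_k,U_k,Z_k)$ is a function of $(X^n,M,Y^{k-1})$.

We bound $H(X^n,M)$ in four ways. Summing the identity
\[
H(Y^{k-1},X_k^n|M)-H(Y^k,X_{k+1}^n|M)=H(X_k|U_k)-H(Y_k|U_k)
\]
over $k$ gives $H(X^n|M)-H(Y^n|M)=n[H(X|V)-H(Y|V)]$. Since $M$ is a function of $Y^n$ and $H(Y^n)\le nH(Y)$,
\begin{equation}\label{eq:b0}
H(X^n,M)=H(Y^n)+H(X^n|M)-H(Y^n|M)\le nc.
\end{equation}
Next, $H(X^n|M)=\sum_kH(X_k|M,X_{k+1}^n)\ge na$, so (\ref{eq:b0}) gives $H(M)\le n(c-a)$. Also $H(X^n)\le nH(X)=n(c-b)$. Together with (\ref{eq:ent}) and (\ref{eq:b0}), these yield
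\[
H(X^n,M)\le n\min\{c,\ c-a+r_1,\ c-b+r_2,\ r_3\}.
\]
Substituting in (\ref{eq:main}), we get $-\frac1n\log p\ge\kappa+\max\{0,a-r_1,b-r_2,c-r_3\}$.

By (\ref{eq:id}), the numbers $\kappa,a,b,c$ depend only on $Q_{XYZ}$, $H(X|V)$, $H(Y|V)$ and $H(Y|X,V,Z)$. The support lemma \cite[Lemma 15.4]{ck} preserves these with $|\mc V|\le|\mc X||\mc Y||\mc Z|+2$. \done

\subsection{The Converse for Random Graphs}

On a random graph, no code beats the three constructions of Lemma \ref{lem:bin}(b),(c) by more than a polynomial factor.

\begin{lem}\label{lem:rand}
There is a constant $\beta$, depending only on the alphabets, with the following property. Let $\mathbb G_n$ be a binomial random graph with rates $\bR$, and let $E=E(\mathbb G_n)$. Almost surely, for all large $n$ and simultaneously for all $(P,d,D)$,
\[
P_c(\mathbb G_n)\le n^\beta\max\big\{\rho\,\pi_n(\Delta_1,\Delta_2,\Delta_1\Delta_2),\ \ \pi_n(2\Delta_1',1,|E|),\ \ \pi_n(1,2\Delta_2',|E|)\big\}.
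\]
\end{lem}

\emph{Proof:} Write $V_1,V_2$ for the vertex sets.

\noindent\textbf{A Property of the Graph:} A \emph{fingerprint} is a tuple $\sigma=(\tau,t,\Sigma_1,\Sigma_2)$, where $\tau$ is a joint type on $\mc X\times\mc Y\times\mc Z$, $t\in\{1,\dots,n^2\}$, $\Sigma_1\subseteq\mc X^n\times V_1$ and $\Sigma_2\subseteq\mc Y^n\times V_2$. Its size is $|\sigma|=|\Sigma_1|+|\Sigma_2|$, which we require to be positive. Let $\Gamma(\sigma)$ be the set of $(i,j)\in V_1\times V_2$ for which there are $\bx$ and $\bz$ with
\[
(\bx,i)\in\Sigma_1\quad\text{and}\quad\big|\{\by:(\by,j)\in\Sigma_2,\ (\bx,\by,\bz)\in T_\tau\}\big|\ge t.
\]
This set does not depend on the graph. For large $n$ and all $s\ge1$, the number of fingerprints of size $s$ is at most
\[
(n+1)^{|\mc X||\mc Y||\mc Z|}\,n^2\,\big(|\mc X|^n\Delta_1+|\mc Y|^n\Delta_2\big)^s\le2^{n^2s/2}.
\]
By (\ref{eq:ch}) and the union bound, the statement
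\begin{equation}\label{eq:R}
|E\cap\Gamma(\sigma)|\le6\rho|\Gamma(\sigma)|+n^2|\sigma|\qquad\text{for every fingerprint }\sigma
\end{equation}
fails with probability at most $\sum_{s\ge1}2^{-n^2s/2}$. This is summable in $n$. So almost surely, for large $n$, the graph satisfies (\ref{eq:R}) and is nearly semi-regular with $\mu=2$. Fix such a graph, any $(P,d,D)$, and an optimal code $(f_1,f_2,g)$ on it.

\noindent\textbf{Regularization:} Give each successful pair $(\bx,\by)$ a label $(\tau,L)$. Here $\tau$ is the joint type of $\bx$, $\by$ and the decoder's reproduction. The number $L$ is the power of two such that the edge $(f_1(\bx),f_2(\by))$ carries at least $L$, and fewer than $2L$, successful pairs of type $\tau$. There are only polynomially many labels, since $L\le|\mc Y|^n$.

Let $\Omega$ be the set of pairs with the most probable label $(\tau,L)$. Its members all have the same probability $q$. Let $\mc E\subseteq E$ be the set of edges they use. Then
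\begin{equation}\label{eq:regl}
P_c(\mathbb G_n)\le n^{O(1)}q|\Omega|,\qquad L|\mc E|\le|\Omega|<2L|\mc E|,
\end{equation}
where the implied constant depends only on the alphabets. Write $g(e)=(\bx_e,\bz_e)$. Every pair of $\Omega$ on the edge $e$ has first component $\bx_e$.

Let $\Omega_X$ and $\Omega_Y$ be the projections of $\Omega$, and let $\Lambda$ be the set constructed before (\ref{eq:red}). We bound $q|\Omega|$ in three cases.

\noindent\textbf{Case 1: $|\Omega_X|\ge|\mc E|/n^5$.} For each $\bx\in\Omega_X$, choose one edge $e=(f_1(\bx),j)\in\mc E$ with $\bx_e=\bx$. Retain only the corresponding pairs $(\bx,j)$ of $\Lambda$. The resulting unbinned code has bounds $(2\Delta_1',1,|E|)$, and each retained pair has weight at least $qL$. Hence
\[
\pi_n(2\Delta_1',1,|E|)\ge qL|\Omega_X|\ge q|\Omega|/(2n^5).
\]

\noindent\textbf{Case 2: $|\Omega_Y|\ge|\Omega|/n^5$.} For each $\by\in\Omega_Y$, choose $\bx(\by)$ with $(\bx(\by),\by)\in\Omega$. Define $\phi(\by)=(\bx(\by),f_2(\by))$ on $\Omega_Y$, and arbitrarily elsewhere. Use the pairs $(\bx,(\bx,j))$ with $(\bx,j)\in\Lambda$, keeping their reproductions. This unbinned code has bounds $(1,2\Delta_2',|E|)$ and succeeds on every $(\bx(\by),\by)$. Hence
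\[
\pi_n(1,2\Delta_2',|E|)\ge q|\Omega_Y|\ge q|\Omega|/n^5.
\]

\noindent\textbf{Case 3: $|\Omega_X|<|\mc E|/n^5$ and $|\Omega_Y|<|\Omega|/n^5$.} For $W\subseteq\Omega_Y$, let
\[
N_W(\bx,\bz,j)=\big|\{\by\in W:f_2(\by)=j,\ (\bx,\by,\bz)\in T_\tau\}\big|,
\]
and let $N=N_{\Omega_Y}$. We claim that there are $W\subseteq\Omega_Y$ and $t\in\{1,\dots,n^2\}$ such that $|W|\le2n^2|\Omega_Y|/L$ and, at every argument $(\bx,\bz,j)$,
\begin{equation}\label{eq:samp}
N\ge L\ \Longrightarrow\ N_W\ge t\ \Longrightarrow\ N\ge L/12.
\end{equation}

If $L\le n^2$, take $W=\Omega_Y$ and $t=L$. Otherwise take $t=\lceil n^2/2\rceil$, and put each element of $\Omega_Y$ in $W$ independently with probability $n^2/L$. By (\ref{eq:ch}), at a fixed argument the first implication fails with probability at most $e^{-n^2/8}$, and the second with probability at most $2^{-n^2/2}$. There are $2^{O(n)}$ arguments. The bound on $|W|$ fails with probability at most $1/2$, by Markov's inequality. This proves the claim for large $n$.

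Consider the fingerprint $\sigma=(\tau,t,\Sigma_1,\Sigma_2)$ with
\[
\Sigma_1=\{(\bx,f_1(\bx)):\bx\in\Omega_X\},\qquad\Sigma_2=\{(\by,f_2(\by)):\by\in W\}.
\]
By (\ref{eq:regl}) and the hypotheses of this case, for $n\ge10$,
\[
|\sigma|\le\frac{|\mc E|}{n^5}+\frac{4|\mc E|}{n^3}\le\frac{|\mc E|}{2n^2}.
\]
Every $e=(i,j)\in\mc E$ has $(\bx_e,i)\in\Sigma_1$ and $N(\bx_e,\bz_e,j)\ge L$. The first implication in (\ref{eq:samp}) thus gives $\mc E\subseteq E\cap\Gamma(\sigma)$. It follows from (\ref{eq:R}) that
\[
|\Gamma(\sigma)|\ge|\mc E|/(12\rho).
\]

Now use the same encoders on the \emph{complete} graph $V_1\times V_2$. By the second implication in (\ref{eq:samp}), each $(i,j)\in\Gamma(\sigma)$ has a witness $(\bx,\bz)$ with $f_1(\bx)=i$ and $N(\bx,\bz,j)\ge L/12$. Let a new decoder output this witness on $(i,j)$. Triples of type $\tau$ meet the distortion level. So the new code succeeds on at least $L/12$ source pairs of probability $q$ for each $(i,j)\in\Gamma(\sigma)$, and different $(i,j)$ give disjoint sets of source pairs. Applying (\ref{eq:red}) to the complete graph,
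\[
\pi_n(\Delta_1,\Delta_2,\Delta_1\Delta_2)\ge\frac{qL|\Gamma(\sigma)|}{12}\ge\frac{q|\Omega|}{288\rho}.
\]

In all three cases, (\ref{eq:regl}) completes the proof. \done

Lemmas \ref{lem:conv} and \ref{lem:rand} and formula (\ref{eq:three}) give $P_c(\mathbb G_n)\le2^{-n\Fw+o(n)}$ almost surely. Together with part (i), this proves Theorem \ref{thm:exp}(iii).

\subsection{Intermediate Exponents}

By (\ref{eq:best}) and part (i), $(G_n^*)$ has exponent $\Fb$. By part (iii), some sequence $(G_n')$ on the same vertex sets, with the sizes (\ref{eq:std}) and $\mu=2$, has exponent $\Fw$. Add the edges of $G_n^*$ to $G_n'$ one at a time. All graphs on the way are nearly semi-regular with $\mu=4$.

Adding an edge cannot decrease $P_c$, and it at most doubles it. Indeed, the success probability contributed by the new edge can be obtained on any one old edge, with constant encoders and the same decoder output.

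If $\Fb<F<\Fw$, then $P_c(G_n')<2^{-nF}<P_c(G_n'\cup G_n^*)$ for large $n$. The first graph on the way with $P_c\ge2^{-nF}$ therefore has $P_c\le2^{1-nF}$. This proves part (ii). \done

\section{Proof of Theorem \ref{thm:reg}}

\subsection{Achievability}

Suppose that $X\to Y\to V$ and $\mathbb E\,d(X,Y,z(X,V))\le D$. Fix $\e>0$ and put $\delta=\e/2$. We use the standard quantizer with robust typicality \cite[Chapters 2--3]{egk}, under which typical sequences contain no letter of probability zero.

Let $\mc M$ be the set of values of $\lceil2^{n(I(V;Y)+\delta/2)}\rceil$ independent draws from $P_V^n$. Let $\phi(\by)$ be the first codeword that is $\eta'$-typical with $\by$, if there is one. Let $\Lambda$ be the set of $\eta$-typical pairs in $\mc X^n\times\mc M$, and let $\psi$ apply $z(\cdot,\cdot)$ letter by letter. Here $0<\eta'<\eta$ are sufficiently small.

By the covering and conditional typicality lemmas, the expected success probability at level $D+\e$ tends to one. Each codeword lies in at most $2^{n(H(X|V)+\delta/4)}$ pairs. The number of pairs containing a given $\bx$ is at most a binomial variable of mean at most $2\cdot2^{n(I(V;Y|X)+3\delta/4)}$. By (\ref{eq:ch}), we obtain unbinned codes with success probability tending to one and bounds
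\[
A=2^{n(H(X|V)+\delta)},\qquad B=2^{n(I(V;Y|X)+\delta)},\qquad C=2^{n(H(X)+I(V;Y|X)+\delta)}.
\]
We may take $B=1$ if $V$ is a function of $X$, and $A=1$ if $X$ is a function of $V$.

Apply Lemma \ref{lem:bin} at rates $\bR+\e$. Under (\ref{eq:choi}), part (a) gives achievability on some graph. Under (\ref{eq:U1}), take $V=K$ and the function $z(x)$ attaining $D_0$. Under (\ref{eq:U2}), take $V=(X,Z)$ with $Z$ attaining $R_{Y|X}(D)$; the Markov condition holds because $X$ is a function of $Y$. In these two cases, part (c) gives achievability on every graph.

\subsection{The Converse}

If $\kappa=0$, then $Q_{XY}=P$, and both $X\to Y\to V$ and $Y\to(X,V)\to Z$ are Markov chains. Consequently
\begin{equation}\label{eq:zero}
b=I(V;Y|X),\qquad c=H(X)+I(V;Y|X),
\end{equation}
and $Z$ can be replaced by a function of $(X,V)$ without increasing the distortion.

Suppose that $(\bR,D)$ is achievable on some graph. Theorem \ref{thm:exp}(i) gives $\Phi(R_1'+\e,R_2'+\e,S+2\e;D+\e)=0$ for all $\e>0$. Lower semicontinuity gives $\Fb=0$, and (\ref{eq:zero}) then gives (\ref{eq:choi}). This proves (i).

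Suppose next that $(\bR,D)$ is achievable on every graph. Take a binomial random graph with rates $\bR+\e$ and $\rho=2^{-n\alpha-\sqrt n}$. Fix a realization that has these rates and satisfies Lemma \ref{lem:rand}. Since $n^\beta\rho\to0$ and $P_c\to1$, Lemma \ref{lem:conv} forces
\[
\min\{\Phi(R_1'+\e,0,S+2\e;D+\e),\ \Phi(0,R_2'+\e,S+2\e;D+\e)\}=0.
\]
Letting $\e\to0$, we obtain
\begin{equation}\label{eq:either}
\Phi(R_1',0,S)=0\quad\text{or}\quad\Phi(0,R_2',S)=0.
\end{equation}

In the first case, a minimizer has $\kappa=0$ and $I(V;Y|X)=0$. Thus $Q(v|x,y)=Q(v|x)=Q(v|y)$ on the support of $P$, so this conditional law depends only on $K$. It follows that
\[
R_1'\ge H(X|V)\ge H(X|V,K)=H(X|K),\qquad S\ge H(X).
\]
Also $I(Z;Y|X)\le I(V;Y|X)+I(Z;Y|X,V)=0$, so $D\ge D_0$. This is (\ref{eq:U1}).

In the second case, a minimizer has $\kappa=0$ and $H(X|V)=0$. Hence $H(X|Y)=H(X|Y,V)=0$. Moreover,
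\[
b=I(V,Z;Y|X)\ge I(Z;Y|X)\ge R_{Y|X}(D).
\]
With (\ref{eq:zero}), this gives (\ref{eq:U2}).

We have shown that achievability on every graph, (\ref{eq:either}), and ``(\ref{eq:U1}) or (\ref{eq:U2})'' are equivalent. For $\alpha>0$, formula (\ref{eq:three}) shows that (\ref{eq:either}) is equivalent to $\Fw=0$. \done

\section{Different Graphs with the Same Rates}

The following cases show how much the structure of the graph can matter.

\begin{itemize}
\item \emph{No common part.} Suppose that $K$ is constant, as in \cite{choi}, and that $H(X)>0$. Then $H(X|Y)>0$, so $(\bR,D)$ is achievable on every graph exactly when $R_1'\ge H(X)$ and $D\ge D_0$. These conditions can be met with a constant second message. At every other point of the region (\ref{eq:choi}) with $\alpha>0$, some graph works, but all codes on a binomial random graph almost surely have exponentially small success probability.

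\item \emph{Both sources lossless.} Let $\mc Z=\mc Y$, $d=\mathbf 1\{y\ne z\}$ and $D=0$, so that $Z=Y$. By (\ref{eq:id}), $\kappa+c=\ell$, $\kappa+b=\ell-H(X)$ and $\kappa+a\ge\ell-H(Y)$. Also $\kappa\ge\KL(Q_{XY}\|P)$. Both inequalities are equalities for $V=Y$. Hence
\[
\Phi(r_1,r_2,r_3)=\min_{Q_{XY}}\big[\KL(Q_{XY}\|P)+\max\{0,H(X|Y)-r_1,H(Y|X)-r_2,H(X,Y)-r_3\}\big].
\]
This gives both exponents for the lossless problem of \cite{pcr}. For complete graphs it is the problem of \cite{oh}.

\item \emph{A binary example.} In the lossless case, let $X$ be a fair bit and let $Y$ be its output through a binary symmetric channel with crossover probability $p\in(0,1/2)$. Let $h$ be the binary entropy function. For $0\le\alpha\le1-h(p)$, take
\[
R_1=R_2=\frac{1+h(p)+\alpha}2,\qquad R_1'=R_2'=\frac{1+h(p)-\alpha}2.
\]
All these tuples have $S=H(X,Y)$, so they are equally efficient in the sense of \cite[Section V]{choi}. Taking $Q_{XY}=P$ gives $\Fb=0$ and $\Phi(R_1,R_2,R_1+R_2)=0$. The other two terms in (\ref{eq:three}) are at least $\min_Q\ell-1=-\log(1-p)$, and this value is attained when $X=Y$ is a fair bit under $Q$. Therefore
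\[
\Fb=0,\qquad\Fw=\min\Big\{\alpha,\ \log\frac1{1-p}\Big\}.
\]
\end{itemize}

\section{Conclusion}

For finite memoryless sources with one lossless and one lossy reconstruction, we have found the set of correct-decoding exponents of nearly semi-regular graphs with given rates. Its lower end sharpens the rate-distortion theorem of \cite{choi} to an exact exponential strong converse. Its upper end differs by the single term $\min(\alpha,a,b)$ and is attained by binomial random graphs. We have also found the rates at which every graph is a reliable interface. At other achievable rates, the source and channel modules must agree on more than the rates of the graph. A structural description of the individual graphs that attain $\Fb$ remains open.

\appendices

\section{Average Distortion Criteria}

In \cite{choi}, a tuple is achievable if, for every $\e>0$ and large $n$, there is a code on a graph with $\Delta_i<2^{n(R_i+\e)}$, $\Delta_i'<2^{n(R_i'+\e)}$ and $\mu<2^{n\e}$ that meets two conditions. The expected per-letter Hamming distortion for $X^n$ is at most $\e$, and the expected distortion $d$ is at most $D+\e$. The decoder is defined only on edges, so we charge a non-edge the largest value of each distortion. Since $d$ is bounded, achievability on some graph implies these conditions.

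Conversely, take such a code, and put $D_\e=D+\e+\e^{1/4}$. By Markov's inequality, the Hamming distortion exceeds $\sqrt\e$ with probability at most $\sqrt\e$, while $d\le D_\e$ with probability at least $\e^{1/4}/D_\e$. For small $\e$, then, both distortions are within these limits with probability at least $\sqrt\e$. On this event the messages form an edge.

Identify $\mc X$ with a cyclic group. On the same event, the difference between $X^n$ and its estimate takes at most $2^{n\gamma}$ values, where $\gamma=h(\sqrt\e)+\sqrt\e\log|\mc X|$. Adding the most probable of these differences to the decoder's estimate gives $P_c(G,D_\e)\ge\sqrt\e\,2^{-n\gamma}$. By (\ref{eq:red}) and Lemma \ref{lem:conv}, as $n\to\infty$,
\[
\Phi(R_1'+2\e,\ R_2'+2\e,\ S+3\e;\ D_\e)\le\gamma.
\]
Letting $\e\to0$ gives $\Fb=0$, and hence (\ref{eq:choi}).

\section{One Best Graph for All Sources}

For a joint type $\tau$ on $\mc X\times\mc Y\times\mc Z$, let $N_\tau(G)$ be the largest number of pairs $(\bx,\by)$ that one code on $G$ decodes to $(\bx,\bz)$ with $(\bx,\by,\bz)\in T_\tau$. This number does not depend on $(P,d,D)$, and it does not decrease when edges are added. Let $q_\tau$ be the probability of one source pair of type $\tau_{XY}$, and let $\nu_n=(n+1)^{|\mc X||\mc Y||\mc Z|}$. Then
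\[
\max_{\tau:\,\mathbb E_\tau d\le D}q_\tau N_\tau(G)\ \le\ P_c(G)\ \le\ \nu_n\max_{\tau:\,\mathbb E_\tau d\le D}q_\tau N_\tau(G).
\]
On fixed vertex sets, let $G_\tau$ maximize $N_\tau$ among graphs with the sizes (\ref{eq:std}) and $\mu=2$. The union $\bar G_n$ of all the $G_\tau$ is nearly semi-regular with $\mu=2\nu_n$, so $(\bar G_n)$ has rates $\bR$. For every $(P,d,D)$, the display gives $P_c(\bar G_n)\ge P_c(G_n^*)/\nu_n$. Hence $(\bar G_n)$ has exponent $\Fb$.

\end{document}
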